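\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wstar}{\mathbf{w}_{*}}
\newcommand{\etag}{\eta_{\mathrm{glob}}}
\newcommand{\etal}{\eta_{\mathrm{loc}}}
\DeclareMathOperator{\conv}{conv}

\title{The Global Stepsize Threshold of Gradient Descent\\ for Regularized Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

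\begin{abstract}
We determine how large a constant stepsize $\eta$ gradient descent (GD) can use for $\ell_2$-regularized logistic regression on linearly separable data. With regularization $\lambda$, global convergence was known for $\eta=O(1/\sqrt\lambda)$ and local convergence up to $\Theta(1/(\lambda\ln(1/\lambda)))$. Wu, Marion, and Bartlett asked whether GD converges globally in between. For data of rank $r$ and margin $\gamma$, we prove linear convergence from every initialization up to stepsizes of order $1/(\lambda\ln^p(1/\lambda))$, where $p=\max\{1,\min\{r,\lfloor\gamma^{-2}\rfloor\}-2\}$, and we give matching examples. The answer is therefore yes in dimension at most three and no from dimension four on, where GD started at zero can converge to an attracting cycle although the minimizer is attracting too. If both the dataset and the initialization are held fixed as $\lambda\to0$, the answer is yes in every dimension. The convergence proof uses the nested intervals of Gong and Li to show that oscillation enlarges the iterates faster than weight decay shrinks them.
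\end{abstract}

\section{Introduction}
\label{sec:intro}

Gradient descent (GD) is usually combined with weight decay. Given a loss $L:\mathbb R^d\to\mathbb R$, a regularization parameter $\lambda>0$, and a constant stepsize $\eta>0$, the method minimizes $L_\lambda(\w):=L(\w)+\frac\lambda2\norm{\w}^2$ through the iteration
\begin{equation}
 \w_{t+1}:=F(\w_t),\qquad F(\w):=(1-\eta\lambda)\w-\eta\nabla L(\w).
 \tag{GD}\label{eq:gd}
\end{equation}
When $L$ is convex, $L_\lambda$ has a unique minimizer $\w_\lambda$. We ask for which stepsizes GD finds it.

There are two classical criteria. If $\eta$ times the largest curvature anywhere is below two, GD converges from every initialization \citep{nesterov2018}. If $\eta$ times the largest curvature at $\w_\lambda$ is below two, GD converges from nearby initializations. The two curvatures can differ by orders of magnitude, and neither criterion decides global convergence in the gap. This gap is of practical interest, since neural networks are routinely trained with stepsizes at which the objective oscillates \citep{cohen2021}.

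Logistic regression on separable data is the standard model for such stepsizes. Without regularization, GD drives the loss to zero for every $\eta$ after a transient unstable phase \citep{wu2023,wu2024}. \citet{gong2026} and \citet{wen2026} recently showed that, from zero initialization, the length of this phase is polylogarithmic in $\eta$. With regularization the unstable phase need not end, because weight decay keeps pulling the iterates back toward regions of high curvature.

The work closest to ours is that of \citet{wu2025}, who studied the regularized problem. They proved convergence for stepsizes up to order $1/\sqrt\lambda$. Under an additional condition on the data, they also identified the critical stepsize $\eta_{\rm crit}:=1/(\lambda\ln(1/\lambda))$: a constant factor below it GD converges locally, and a constant factor above it GD fails for almost every initialization. They left open whether GD converges globally for $1/\sqrt\lambda\lesssim\eta\lesssim\eta_{\rm crit}$, and proved that it does in one dimension \citep[Section~4]{wu2025}.

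We resolve this question. For data $(\mb x_i,y_i)_{i=1}^n\subset\mathbb R^d\times\{\pm1\}$, we run \eqref{eq:gd} on
\begin{equation}
 L(\w):=\frac1n\sum_{i=1}^n\ell(\ip{\z_i}{\w}),\qquad \z_i:=y_i\mb x_i,\qquad \ell(m):=\ln(1+e^{-m}),
 \label{eq:loss}
\end{equation}
and obtain the following results.
\begin{itemize}[leftmargin=*]
\item \textbf{Global convergence.} GD converges linearly from every initialization when $\eta\lesssim1/(\lambda\ln^p(1/\lambda))$, for an explicit exponent $p$ determined by the rank and the margin. If the rank is at most three or the margin exceeds $1/2$, then $p=1$, and convergence is global up to the order of $\eta_{\rm crit}$.
\item \textbf{Matching counterexamples.} In dimension $d\ge4$, convergence can fail at stepsizes of order $1/(\lambda\ln^{d-2}(1/\lambda))=o(\eta_{\rm crit})$. This happens on a fixed dataset for a suitable initialization. It also happens from zero initialization for a suitable dataset, on which GD is captured by an attracting cycle. Fixing both the dataset and the initialization restores convergence up to the order of $\eta_{\rm crit}$.
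\item \textbf{Proof techniques.} We apply the hierarchy of intervals of \citet{gong2026} to successive windows of the trajectory. This yields a minimum \emph{growth rate} of order $\ln^{-p}(1/\lambda)$ for unstable trajectories, which competes with the decay rate $\eta\lambda$. For the counterexamples we run a hierarchy of the same depth backward in time, where GD acts approximately by orthogonal projections. Extra examples then close the orbit and cancel its Jacobian.
\end{itemize}

\paragraph{Notation.}
Norms are Euclidean for vectors and operator norms for matrices. We call $\z_i$ a signed example and $\ip{\z_i}{\w}$ its margin at $\w$, and we write $\mathcal Z:=\conv\{\z_1,\ldots,\z_n\}$. The symbols $\lesssim$ and $\gtrsim$ hide factors that do not depend on $\lambda$ or $\eta$. A periodic orbit of $F$ is \emph{attracting} if the Jacobian of its return map has spectral radius below one. Throughout,
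\[
 \Lambda:=\ln(1/\lambda),\qquad \delta:=\eta\lambda,\qquad \rho:=1-\delta .
\]

\subsection{Related Work}

\paragraph{Logistic regression without regularization.}
\citet{wu2024} bounded the unstable phase by $O(\eta)$ steps, and \citet{crawshaw2026} removed the dependence on $\eta$ in the plane. \citet{gong2026} obtained a polylogarithmic bound by nesting intervals that carry reference directions, with a depth controlled by the rank and the margin. That construction is the main tool of Section~\ref{sec:analysis}. \citet{wen2026} proved by induction on the rank that the worst-case length is $\Theta((\ln\eta)^{\min\{n,d\}-2})$ for small margins. Their lower bound builds long finite trajectories backward from negatively correlated examples, and Appendix~\ref{app:backward} uses the same idea. In these works GD starts at zero and every unstable phase ends. Here the initialization is arbitrary, and the question is whether the phase ends at all.

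\paragraph{The perceptron limit.}
As $\eta\to\infty$, rescaled GD becomes a batch perceptron \citep{tyurin2025}. \citet{musat2026} deduced that, on a fixed dataset and without regularization, the unstable phase from zero has bounded length. The proof of Theorem~\ref{thm:fixed} adapts their comparison to weight decay.

\paragraph{Cycles of gradient descent.}
\citet{meng2024,meng2025} constructed stable cycles below the local stability threshold for logistic regression on \emph{non-separable} data. The use of additional examples to steer a trajectory into a cycle goes back to their work. Our datasets are separable, with a size and a margin that do not depend on $\lambda$.

\section{Main Results}
\label{sec:main}

We work under the usual margin condition \citep{novikoff1962}.

\begin{assumption}[Bounded and separable data]
\label{ass:data}
There are $\gamma\in(0,1]$ and a unit vector $\wstar$ such that $\norm{\z_i}\le1$ and $\ip{\z_i}{\wstar}\ge\gamma$ for all $i$.
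\end{assumption}

Let $r$ be the dimension of the span of the data. The \emph{phase transition time} is
\[
 \tau:=\inf\{t\ge0:\ L(\w_t)\le\epsilon_*\},\qquad \epsilon_*:=\frac1{8\max\{\eta,n\}},
\]
and it may be infinite. Steps before $\tau$ form the unstable phase, and the remaining steps form the stable phase. Define the exponent $p$, the tolerance $\theta\in(0,1/2]$, the prefactor $C$, and two stepsize thresholds by
\begin{gather*}
 p:=\max\big\{1,\ \min\{r,\lfloor\gamma^{-2}\rfloor\}-2\big\},\qquad
 \theta:=\gamma^2-\frac1{\lfloor\gamma^{-2}\rfloor+1},\qquad
 C:=128\,(5/\theta)^{p+2},\\
 \etag:=\frac1{Cn\lambda\Lambda^p},\qquad \etal:=\frac{\gamma^2}{512\,\lambda\Lambda}.
\end{gather*}
Our first theorem gives convergence from all initializations.

\begin{theorem}[Global convergence]
\label{thm:main}
Suppose that Assumption~\ref{ass:data} holds and that $\lambda\in(0,1)$ satisfies
\begin{equation}
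 64\lambda(n+\Lambda)^3\le\gamma^2.
 \label{eq:small}
\end{equation}
Then $\etag\le\etal$, and the following hold for every $\w_0\in\mathbb R^d$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Phase transition.} If $\eta\le\etag$, then
\begin{equation}
 \tau\le\frac1{\eta\lambda}\ln\frac{17(1+\norm{\w_0})^2}{\lambda}.
 \label{eq:tau}
\end{equation}
\item \textbf{The stable phase.} If $\eta\le\etal$, then $\w_\lambda$ is an attracting fixed point, and $\norm{\w_{t+1}-\w_\lambda}\le(1-\eta\lambda)\norm{\w_t-\w_\lambda}$ for all $t\ge\tau$.
\end{enumerate}
Consequently, if $\eta\le\etag$, then for all $t\ge0$,
\begin{equation}
 \norm{\w_t-\w_\lambda}\le34\,\lambda^{-2}(1+\norm{\w_0})^3\,e^{-\eta\lambda t}.
 \label{eq:rate}
\end{equation}
\end{theorem}

Part~(i) is proved in Section~\ref{sec:analysis}, and part~(ii) in Appendix~\ref{app:stable}. The ratio $\etal/\etag$ has order $\Lambda^{p-1}$. The next theorem shows that this gap is a property of GD and not of the proof.

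\begin{theorem}[Failure of global convergence]
\label{thm:lower}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{A fixed dataset.} Suppose that Assumption~\ref{ass:data} holds, $n\ge3$, and $\ip{\z_i}{\z_j}<0$ for all $i\ne j$. Then $p=n-2$, and there are $c_1,C_1,\lambda_1>0$, depending only on the dataset, with the following property. Whenever
\[
 \lambda\le\lambda_1,\qquad \frac{C_1}{\lambda\Lambda^{n-2}}\le\eta\le\frac{c_1}\lambda,
\]
some initialization satisfies $\norm{\w_t-\w_\lambda}\ge\lambda^{-1/5}$ for all $t\ge0$.
\item \textbf{Zero initialization.} For every $d\ge3$ there are $\gamma_d,c_2,C_2,\lambda_2>0$, depending only on $d$, with the following property. Whenever
\[
 \lambda\le\lambda_2,\qquad \frac{C_2}{\lambda\Lambda^{d-2}}\le\eta\le\frac{c_2}\lambda,
\]
there are $2d+4$ examples in $\mathbb R^d$, satisfying Assumption~\ref{ass:data} with margin $\gamma_d$, on which GD from $\w_0=\mb0$ converges to an attracting cycle at distance more than $\lambda^{-1/5}$ from $\w_\lambda$. This behavior persists under all sufficiently small perturbations of the examples, $\eta$, $\lambda$, and $\w_0$.
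\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:backward}--\ref{app:cycle}. When $n\ge4$ in part~(i), or $d\ge4$ in part~(ii), the stated range begins far below $\etal$. GD thus fails at stepsizes for which the minimizer is attracting. In part~(i) the initialization depends on $(\eta,\lambda)$, and in part~(ii) the dataset does. One of these dependences is unavoidable, as we prove in Appendix~\ref{app:fixed}.

\begin{theorem}[A fixed dataset and a fixed initialization]
\label{thm:fixed}
For every dataset satisfying Assumption~\ref{ass:data} and every $\w_0$, there is $\lambda_3>0$, depending on both, such that \eqref{eq:tau} and \eqref{eq:rate} hold for all $\lambda\le\lambda_3$ and all $\eta\le\etal$.
\end{theorem}

\paragraph{Parameter dependence.}
The threshold $\etag$ has no explicit dependence on the ambient dimension, and $1/\etag$ is linear in $n$. The exponent equals one exactly when $r\le3$ or $\gamma>1/2$. Each further unit of rank costs one factor of $\Lambda$, until the rank reaches $\lfloor\gamma^{-2}\rfloor$.

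\paragraph{Comparisons with prior results.}
For $\lambda\le\gamma^2/(An\ln n)$, where $A$ is a constant, \citet[Theorem~1]{wu2025} allow
\[
 \eta\le\min\Big\{\frac{\gamma}{\sqrt{A\lambda}},\ \frac{\gamma^2}{An\lambda}\Big\}.
\]
For fixed $n$ and $\gamma$, Theorem~\ref{thm:main} enlarges this range by a factor of order $\lambda^{-1/2}\Lambda^{-p}$. By \eqref{eq:rate}, the number of steps needed to reach error $\epsilon$ from zero falls from their $O(\lambda^{-1/2}\ln(1/\epsilon))$ to $O(\Lambda^p\ln(1/(\lambda\epsilon)))$. Part~(ii) also gives local convergence up to the order of $\eta_{\rm crit}$ without their additional condition on the data. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering
\caption{Behavior of constant stepsize GD for regularized logistic regression on separable data, for small $\lambda$ and $\Lambda=\ln(1/\lambda)$. The two negative results hold up to stepsizes of order $1/\lambda$.}
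\label{tab}
\vspace{0.5em}
\footnotesize
\begin{tabular}{llll}
\toprule
 & Stepsize & Setting & Outcome\\
\midrule
\citet[Theorem~1]{wu2025} & $\eta\lesssim1/\sqrt\lambda$ & any $d$ & converges\\
\citet[Theorem~7]{wu2025} & $\eta\lesssim1/(\lambda\Lambda)$ & $\w_0$ near $\w_\lambda$ & converges\\
\citet[Theorem~8]{wu2025} & $\eta\lesssim1/(\lambda\Lambda)$ & $d=1$ & converges\\
\midrule
Theorem~\ref{thm:main} & $\eta\lesssim1/(\lambda\Lambda^p)$ & uniform in the data and $\w_0$ & converges\\
Theorem~\ref{thm:lower}(i) & $\eta\gtrsim1/(\lambda\Lambda^p)$ & fixed obtuse data, some $\w_0$ & fails\\
Theorem~\ref{thm:lower}(ii) & $\eta\gtrsim1/(\lambda\Lambda^{d-2})$ & some data, $\w_0=\mb0$ & attracting cycle\\
Theorem~\ref{thm:fixed} & $\eta\lesssim1/(\lambda\Lambda)$ & fixed data, fixed $\w_0$ & converges\\
\bottomrule
\end{tabular}
\end{table}

Together, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the worst-case threshold up to a constant factor (Appendix~\ref{app:cor}).

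\begin{corollary}[The global stepsize threshold]
\label{cor}
Fix $n,d,\gamma$, put $k:=\min\{n,d,\lfloor\gamma^{-2}\rfloor\}$, and assume $k\ge3$ and $k\ne\gamma^{-2}$. Let $\eta^*(\lambda)$ be the supremum of all $\bar\eta$ such that GD converges to $\w_\lambda$ for every $\eta\le\bar\eta$, every initialization, and every dataset of at most $n$ examples in $\mathbb R^d$ satisfying Assumption~\ref{ass:data} with margin $\gamma$. Then, as $\lambda\to0$,
\[
 \eta^*(\lambda)=\Theta\Big(\frac1{\lambda\ln^{k-2}(1/\lambda)}\Big).
\]
\end{corollary}

\paragraph{Limitations.}
The results are sharp in $\lambda$, but we have not optimized the dependence on $n$ and $\gamma$. In particular, \eqref{eq:small} is more restrictive in $n$ than the condition of \citet{wu2025}. Corollary~\ref{cor} omits the boundary case $k=\gamma^{-2}$. We do not claim that the initializations in Theorem~\ref{thm:lower}(i) have positive measure, and the perturbations allowed by our proof of part~(ii) are very small. Finally, $\lambda_3$ is not explicit.

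\section{Analysis}
\label{sec:analysis}

This section proves Theorem~\ref{thm:main}(i). We cut the unstable phase into windows of $H=O(\Lambda^p)$ steps. Within a window, a rescaling removes the weight decay, and a hierarchy of intervals shows that the accumulated update coefficient grows by a constant factor. Weight decay takes back only a fraction $\delta H$ of it. The coefficient is bounded, so only finitely many windows can occur.

We first record some consequences of \eqref{eq:small}. It gives $\lambda\le1/64$, hence $\Lambda>4$. Since $C\ge512/\theta\ge512/\gamma^2$, we have $\etag\le\etal$. Since $(n+\Lambda)^3\ge8n\Lambda$, we have $512n\lambda\Lambda\le\gamma^2$. Therefore every $\eta\le\etal$ satisfies
\begin{equation}
 64\lambda\Lambda\le\gamma^2\epsilon_*,\qquad \lambda\le\epsilon_*,\qquad \delta\Lambda\le1/512.
 \label{eq:basic}
\end{equation}
For the rest of this section, $\eta\le\etag$.

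\subsection{Update geometry under weight decay}

Let $q(m):=-\ell'(m)=1/(1+e^m)$. We will use the elementary inequalities
\begin{equation}
 e^{-m}/2\le q(m)\le\ell(m)\le e^{-m}\qquad(m\ge0).
 \label{eq:elementary}
\end{equation}
As in \citet{gong2026}, we write each gradient step as a coefficient times a direction. Put
\[
 G(\w):=\frac1n\sum_iq(\ip{\z_i}{\w}),\qquad \mu_t:=\eta G(\w_t),\qquad \vv_t:=-\frac{\nabla L(\w_t)}{G(\w_t)}.
\]
Then
\begin{equation}
 \w_{t+1}=\rho\w_t+\mu_t\vv_t,\qquad 0<\mu_t\le\eta,\qquad \vv_t\in\mathcal Z.
 \label{eq:update}
\end{equation}
Every vector in $\mathcal Z$ has norm at most one and inner product at least $\gamma$ with $\wstar$. The last estimate in the next lemma is a version of the comparator argument of \citet{wu2024}, in the form used by \citet{wen2026}.

\begin{lemma}[Trajectory estimates]
\label{lem:basic}
Let $\mb u:=(\eta+\Lambda+1)\wstar/\gamma$ and $D_t:=\norm{\w_t-\mb u}^2$. For every $t<\tau$,
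\[
 \mu_t\ge\eta\epsilon_*/2,\qquad \ip{\w_t}{\vv_t}\le\Lambda,\qquad
 D_{t+1}\le\rho D_t+\delta\norm{\mb u}^2-2\mu_t.
\]
\end{lemma}

\begin{proof}
Let $m_i:=\ip{\z_i}{\w_t}$. If some $m_i$ is negative, then $G(\w_t)\ge1/(2n)$. Otherwise $G(\w_t)\ge L(\w_t)/2$ by \eqref{eq:elementary}. Both cases give the first bound.

By convexity, $\ell(\Lambda)\ge\ell(m_i)+q(m_i)(m_i-\Lambda)$. Averaging over $i$ gives
\[
 G(\w_t)\big(\ip{\w_t}{\vv_t}-\Lambda\big)\le\ell(\Lambda)-L(\w_t)\le\lambda-\epsilon_*\le0,
\]
which is the second bound.

For the third, put $\w':=\w_t+(\mu_t/\rho)\vv_t$. Since $\mu_t/\rho\le2\eta$ and $\ip{\mb u}{\vv_t}\ge\eta+\Lambda+1$,
\[
 \norm{\w'-\mb u}^2\le D_t+\frac{\mu_t}\rho\big(2\Lambda-2(\eta+\Lambda+1)+2\eta\big)=D_t-\frac{2\mu_t}\rho.
\]
Now $\w_{t+1}-\mb u=\rho(\w'-\mb u)+\delta(-\mb u)$, and the squared norm is convex.
\end{proof}

Since $\norm{\mb u}\ge1$, we also have
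\begin{equation}
 D_0\le\norm{\mb u}^2(1+\norm{\w_0})^2.
 \label{eq:D0}
\end{equation}

\subsection{A hierarchy of intervals inside one window}
\label{sec:hierarchy}

In this subsection and the next we assume $\eta>n+\Lambda$. Then $\epsilon_*=1/(8\eta)$, and $\mu_t\ge1/16$ for $t<\tau$. Set $H:=\lfloor(66/\theta)(5\Lambda/\theta)^p\rfloor$. The definitions of $C$ and $\etag$ give
\begin{equation}
 H>\frac{65}\theta\Big(\frac{5\Lambda}\theta\Big)^p\ge48\Lambda,\qquad \delta H\le\frac\theta{48n},\qquad \rho^H\ge1-\delta H\ge\frac12.
 \label{eq:H}
\end{equation}
A \emph{window} is a set $\{a,\ldots,a+H-1\}$ with $a+H\le\tau$. For $t$ in the window, define
\[
 \widehat\w_t:=\rho^{-(t-a)}\w_t,\qquad \widehat\mu_t:=\rho^{-(t+1-a)}\mu_t,
\]
and let $M:=\sum_{t=a}^{a+H-1}\widehat\mu_t$ be the \emph{mass} of the window. For $s\le t$ in the window,
\begin{equation}
 \widehat\w_t-\widehat\w_s=\sum_{i=s}^{t-1}\widehat\mu_i\vv_i,\qquad \widehat\mu_t\ge\frac1{16},\qquad \ip{\widehat\w_t}{\vv_t}\le2\Lambda.
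 \label{eq:rescaled}
\end{equation}
The window is \emph{clean} if no margin is negative at any of its steps. In a clean window $\ip{\widehat\w_s}{\vv_t}\ge0$ for all $s$ and $t$, because $\vv_t\in\mathcal Z$.

Following \citet{gong2026}, we call $\mb a_1,\ldots,\mb a_j\in\mathcal Z$ \emph{reference directions} for an interval $I$ of consecutive steps if
\[
 \ip{\mb a_i}{\mb a_{i'}}\le\theta\quad(i\ne i'),\qquad \ip{\mb a_i}{\vv_t}\le\theta\quad(1\le i\le j,\ t\in I).
\]
The following is their capacity lemma at our value of $\theta$. We include the short proof.

\begin{lemma}[Capacity]
\label{lem:capacity}
If $\mb b_1,\ldots,\mb b_m\in\mathcal Z$ have pairwise inner products at most $\theta$, then they are linearly independent, and $m\le\min\{r,\lfloor\gamma^{-2}\rfloor\}\le p+2$.
\end{lemma}

\begin{proof}
A nontrivial linear relation has coefficients of both signs, as its inner product with $\wstar$ shows. It therefore expresses one vector $\mb b$ as two positive combinations with disjoint index sets. Let $A,A'>0$ be their total weights. Then $\gamma^2AA'\le\ip{\mb b}{\wstar}^2\le\norm{\mb b}^2\le\theta AA'$, which contradicts $\theta<\gamma^2$. So the vectors are independent and $m\le r$.

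If $m=\lfloor\gamma^{-2}\rfloor+1$ such vectors existed, we would have $m^2\gamma^2\le\norm{\sum_i\mb b_i}^2\le m+m(m-1)\theta$. This contradicts $m\gamma^2=1+m\theta$.
\end{proof}

We can now bound the length of an interval in terms of its number of reference directions. The argument adapts the refinement and terminal-interval lemmas of \citet{gong2026}. Weight decay contributes an extra term to the change in the loss. Although $\delta\w_t$ may be very large, only its component along $\vv_t$ enters, and that component is at most $\delta\Lambda$.

\begin{lemma}[Length of an interval]
\label{lem:length}
In a clean window of mass $M\le1/\lambda$, every interval $I$ with $j\in\{1,\ldots,p+1\}$ reference directions satisfies
\[
 |I|\le B_j:=\frac{65}\theta\Big(\frac{5\Lambda}\theta\Big)^{p+1-j}.
\]
\end{lemma}

\begin{proof}
We use downward induction on $j$.

\emph{Terminal intervals.} Let $j=p+1$ and $t,t+1\in I$. Then $\ip{\vv_t}{\vv_{t+1}}>\theta$, since otherwise these two vectors and the reference directions would violate Lemma~\ref{lem:capacity}. By \eqref{eq:update}, $\w_{t+1}-\w_t=(\mu_t\vv_t-\delta\w_{t+1})/\rho$. Convexity of $L$ and Lemma~\ref{lem:basic} give
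\[
 L(\w_t)-L(\w_{t+1})\ge G(\w_{t+1})\ip{\vv_{t+1}}{\w_{t+1}-\w_t}
 \ge G(\w_{t+1})\frac{\theta\mu_t-\delta\Lambda}\rho.
\]
By \eqref{eq:H}, $\delta\Lambda\le\theta/48\le\theta\mu_t/2$. In a clean window $G\ge L/2$, so the right side is at least $(\theta\eta/8)L(\w_t)L(\w_{t+1})$. Thus $1/L(\w_t)$ increases by at least $\theta\eta/8$ between consecutive steps of $I$. It lies in $(0,8\eta)$ before time $\tau$, so $|I|\le1+64/\theta\le B_{p+1}$.

\emph{Refinement.} Let $j\le p$, let $c:=\min I$, and put $\sigma_t:=\sum_{s=c}^{t-1}\widehat\mu_s$. The prefix of $I$ on which $\sigma_t<4\Lambda/\theta$ has at most $1+64\Lambda/\theta\le65\Lambda/\theta$ steps. Divide the rest of $I$, from left to right, into children: a child starting at $b$ consists of all $t\ge b$ in $I$ with $\sigma_t\le(1+\theta/2)\sigma_b$. The starting values $\sigma_b$ lie in $[1,1/\lambda]$, so the number of children is at most
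\[
 1+\frac\Lambda{\ln(1+\theta/2)}\le1+\frac{3\Lambda}\theta\le\frac{4\Lambda}\theta.
\]
For the child starting at $b$, set $\mb a_{j+1}:=(\widehat\w_b-\widehat\w_c)/\sigma_b$. This is a convex combination of $\vv_c,\ldots,\vv_{b-1}$. Hence it lies in $\mathcal Z$ and has inner product at most $\theta$ with each of $\mb a_1,\ldots,\mb a_j$. For $t$ in the child, \eqref{eq:rescaled} and cleanness give
\[
 \sigma_b\ip{\mb a_{j+1}}{\vv_t}
 =\ip{\widehat\w_t}{\vv_t}-\ip{\widehat\w_c}{\vv_t}-\ip{\widehat\w_t-\widehat\w_b}{\vv_t}
 \le2\Lambda+(\sigma_t-\sigma_b)\le\theta\sigma_b.
\]
Every child therefore has $j+1$ reference directions, and $|I|\le65\Lambda/\theta+(4\Lambda/\theta)B_{j+1}\le B_j$.
\end{proof}

\subsection{Growth across windows}

To compare different windows, define the discounted sum of coefficients
\[
 S_t:=\sum_{s<t}\rho^{t-1-s}\mu_s.
\]
By \eqref{eq:update}, for $t\ge1$ we have
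\begin{equation}
 \w_t=\rho^t\w_0+S_t\boldsymbol\xi_t\quad\text{for some }\boldsymbol\xi_t\in\mathcal Z,\qquad S_t\le\eta/\delta=1/\lambda.
 \label{eq:S}
\end{equation}
Let $t_0:=\lceil2\ln(1+\norm{\w_0})/\delta\rceil$, so that $\rho^t(1+\norm{\w_0})^2\le1$ for $t\ge t_0$.

\begin{lemma}[Growth in one window]
\label{lem:growth}
If $a>t_0$ and $a+H\le\tau$, then $S_{a+H}\ge e^{\delta H}S_a$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic} and \eqref{eq:D0}, $D_a\le\rho^aD_0+\norm{\mb u}^2\le2\norm{\mb u}^2$. Since $\norm{\mb u}\le2\eta/\gamma$, this gives $\norm{\w_a}\le5\eta/\gamma$. Taking the inner product of \eqref{eq:S} with $\wstar$ yields $\gamma S_a\le5\eta/\gamma+1$, so $S_a\le6\eta/\gamma^2$.

We claim that the window starting at $a$ has mass $M\ge\theta S_a/(12n)$. If the window is not clean, one of its steps has $\mu_t\ge\eta/(2n)\ge\gamma^2S_a/(12n)$, and the claim follows.

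Suppose the window is clean and $M\le\theta S_a/2$. Then $M\le1/\lambda$ by \eqref{eq:S}, and $M\ge H/16\ge2\Lambda+1$ by \eqref{eq:H}. For every $t$ in the window,
\[
 S_a\ip{\boldsymbol\xi_a}{\vv_t}
 =\ip{\widehat\w_t}{\vv_t}-\ip{\widehat\w_t-\w_a}{\vv_t}-\rho^a\ip{\w_0}{\vv_t}
 \le2\Lambda+M+1\le\theta S_a.
\]
So $\boldsymbol\xi_a$ is a reference direction for the whole window. Lemma~\ref{lem:length} gives $H\le B_1$, contrary to \eqref{eq:H}. Thus a clean window has $M>\theta S_a/2$, and the claim is proved.

With $x:=\theta/(48n)\in[\delta H,1/96]$, we conclude that
\[
 S_{a+H}=\rho^H(S_a+M)\ge(1-x)(1+4x)S_a\ge(1+2x)S_a\ge e^{\delta H}S_a.\qedhere
\]
\end{proof}

\subsection{Completing the proof}
\label{sec:completion}

First let $\eta\le n+\Lambda$. Then $\norm{\mb u}\le2(n+\Lambda)/\gamma$, and \eqref{eq:small} gives
\[
 \delta\norm{\mb u}^2\le\frac{\eta}{16(n+\Lambda)}\le\frac{\eta\epsilon_*}2\le\mu_t\qquad(t<\tau).
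\]
By Lemma~\ref{lem:basic}, $D_{t+1}+\norm{\mb u}^2\le\rho(D_t+\norm{\mb u}^2)$ for $t<\tau$. With \eqref{eq:D0} this gives $e^{\delta\tau}\le1+(1+\norm{\w_0})^2$, which implies \eqref{eq:tau}.

Now let $\eta>n+\Lambda$. If $j\ge0$ and $t_0+1+jH\le\tau$, then Lemma~\ref{lem:growth} and \eqref{eq:S} give
\[
 1/\lambda\ge S_{t_0+1+jH}\ge e^{\delta jH}S_{t_0+1}\ge e^{\delta jH}/16.
\]
Hence $\tau\le t_0+1+H+\ln(16/\lambda)/\delta$. Since $\delta(H+2)\le1/48$ and $16e^{1/48}<17$, we again obtain \eqref{eq:tau}. This proves Theorem~\ref{thm:main}(i).

Finally, $\norm{\w_t}\le\norm{\w_0}+1/\lambda$ by \eqref{eq:update}, and $\norm{\w_\lambda}=\norm{\nabla L(\w_\lambda)}/\lambda\le1/\lambda$. Together with Theorem~\ref{thm:main}(ii), these bounds give
\[
 \norm{\w_t-\w_\lambda}\le(\norm{\w_0}+2/\lambda)e^{-\delta(t-\tau)}\qquad(t\ge0).
\]
So \eqref{eq:tau} implies \eqref{eq:rate}, and this implication needs only $\eta\le\etal$.

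\paragraph{Remark.}
The proof allows an unstable trajectory to spend order $\Lambda^p$ steps for each constant factor of growth. When $\delta\gtrsim\Lambda^{-p}$, weight decay can cancel growth this slow. Lemma~\ref{lem:climb} constructs trajectories on which it does.

\section{Conclusion}

For regularized logistic regression on separable data, the worst-case threshold for global convergence of GD has the order of the local threshold in dimension at most three. Each additional dimension lowers it by a factor of $\ln(1/\lambda)$, as long as the margin permits. Between the two thresholds, an attracting cycle can coexist with an attracting minimizer. It remains to find the sharp dependence on $n$ and $\gamma$, and to decide whether a single dataset can have attracting cycles in this range for arbitrarily small $\lambda$.

\subsection*{AI use statement}
This paper and its proofs were produced by an AI system. The proofs have not been formally verified.

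\appendix

\section{Proofs for Section~\ref{sec:main}}

This appendix proves the remaining convergence statements and then constructs the counterexamples. With $\beta:=\eta/n$, the GD map and its Jacobian are
\begin{equation}
 F(\w)=\rho\w+\beta\sum_iq(\ip{\z_i}{\w})\z_i,\qquad
 DF(\w)=\rho I-\beta\sum_i\ell''(\ip{\z_i}{\w})\z_i\z_i^\top.
 \label{eq:F}
\end{equation}
Since $0\le\ell''\le1/4$ and $|\ell'''|\le1$, both $F$ and $DF$ are $\eta$-Lipschitz when $\eta\ge1$ and $\delta\le1$. We also use
\begin{equation}
 |q(m)-\mb 1\{m<0\}|\le e^{-|m|},\qquad \ell''(m)\le e^{-|m|}.
 \label{eq:tails}
\end{equation}

\subsection{The stable phase}
\label{app:stable}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The set $\mathcal S:=\{\w:L(\w)\le\epsilon_*\}$ is closed, convex, and nonempty. We show that $F$ maps $\mathcal S$ into itself and is a contraction there.

Fix $\w\in\mathcal S$. Its margins $m_i$ are positive, because $\ell(m_i)\le n\epsilon_*<\ln2$. Write $L=L(\w)$, $G=G(\w)$, $E:=\frac1n\sum_ie^{-m_i}$, and $F(\w)=\rho\w+\mu\vv$ as in \eqref{eq:update}. By \eqref{eq:elementary},
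\[
 L/2\le G\le L,\qquad E\le2\epsilon_*\le1/4,\qquad \mu\le1/8.
\]

\emph{The gradient step.} We have $\ell''\le q$ and $q(m+x)\le e^{|x|}q(m)$. Taylor's theorem and $\gamma\le\norm{\vv}\le1$ give
\[
 L(\w+\mu\vv)\le L-\mu G\norm{\vv}^2\big(1-\tfrac12\mu e^\mu\big)
 \le L-\frac{\eta\gamma^2L^2}8\le\epsilon_*-\frac{\eta\gamma^2\epsilon_*^2}8.
\]
The last step holds because $x-\eta\gamma^2x^2/8$ is increasing on $[0,\epsilon_*]$.

\emph{The decay step.} By $|\ell'(m)|\le e^{-m}$ and Jensen's inequality for $x\mapsto x^\rho$,
\[
 L(\rho\w+\mu\vv)-L(\w+\mu\vv)\le\frac{e^\mu}n\sum_i(e^{-\rho m_i}-e^{-m_i})\le2(E^\rho-E).
\]
This bound does not involve $\norm{\w}$. The function $x^\rho-x$ is increasing on $[0,\rho^{1/\delta}]\supseteq[0,1/4]$. Hence, by \eqref{eq:basic},
\[
 E^\rho-E\le2\epsilon_*\big((2\epsilon_*)^{-\delta}-1\big)\le2\epsilon_*(e^{\delta\Lambda}-1)\le4\delta\Lambda\epsilon_*.
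\]
Adding the two steps and using \eqref{eq:basic} again,
\[
 L(F(\w))\le\epsilon_*-\frac{\eta\epsilon_*}8\big(\gamma^2\epsilon_*-64\lambda\Lambda\big)\le\epsilon_*.
\]

\emph{Contraction.} On $\mathcal S$ we have $0\preceq\eta\nabla^2L\preceq\eta GI\preceq I/8$, so $\norm{DF}\le\rho$. As $\mathcal S$ is convex, $F$ is a $\rho$-contraction of $\mathcal S$. Its fixed point is a stationary point of $L_\lambda$, and so equals $\w_\lambda$. Both assertions follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}
\label{app:fixed}

Theorem~\ref{thm:main} covers $\eta\le\etag$, so we may assume
\begin{equation}
 \frac1{Cn\Lambda^p}\le\delta\le\frac1\Lambda.
 \label{eq:range}
\end{equation}
In this range we compare GD with a perceptron whose iterates are analytic functions of $\delta$. The lower bound on $\delta$ ensures that any margin of this perceptron that does not vanish identically becomes very large after multiplication by $\beta$.

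\emph{The perceptron.} Define real analytic functions $\mb g_t(\delta)$ by $\mb g_0:=\mb0$ and
\[
 \mb g_{t+1}(\delta):=(1-\delta)\mb g_t(\delta)+\sum_ic_{i,t}(\delta)\z_i,
\]
where, with $f_{i,t}(\delta):=\ip{\z_i}{\mb g_t(\delta)}$,
\[
 c_{i,t}(\delta):=\begin{cases}
 0&\text{if $f_{i,t}>0$ on some interval $(0,\delta')$},\\
 1&\text{if $f_{i,t}<0$ on some interval $(0,\delta')$},\\
 q\big((1-\delta)^t\ip{\z_i}{\w_0}\big)&\text{if }f_{i,t}\equiv0.
 \end{cases}
\]
By analyticity, exactly one of these cases applies.

The weight $c_{i,t}(0)$ is nonzero only if $\ip{\z_i}{\mb g_t(0)}\le0$. With $A_t:=\sum_{s<t}\sum_ic_{i,s}(0)$, the argument of \citet{novikoff1962} gives
\[
 \gamma^2A_t^2\le\norm{\mb g_t(0)}^2\le\sum_{s<t}\Big(\sum_ic_{i,s}(0)\Big)^2\le nA_t.
\]
So $A_t\le n/\gamma^2$. In the second and third cases, $c_{i,t}(0)\ge\min_jq(\ip{\z_j}{\w_0})>0$. Hence there is a time $T$ at which every $i$ falls in the first case. Choose $N$ such that $|f_{i,t}(\delta)|\ge\delta^N$ for all small $\delta>0$, whenever $t\le T$ and $f_{i,t}\not\equiv0$. Both $T$ and $N$ depend only on the dataset and $\w_0$.

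\emph{The comparison.} As $\lambda\to0$, uniformly over \eqref{eq:range}, we have $\delta\to0$ and $\beta=\delta/(n\lambda)\to\infty$, and eventually $\beta\delta^N\ge\sqrt\beta+\norm{\w_0}+1$. Put $\widetilde\w_t:=\rho^t\w_0+\beta\mb g_t(\delta)$. For $t\le T$, the weight $q(\ip{\z_i}{\widetilde\w_t})$ equals $c_{i,t}(\delta)$ if $f_{i,t}\equiv0$. Otherwise it is within $e^{-\sqrt\beta}$ of $c_{i,t}(\delta)$, by \eqref{eq:tails}. Therefore $\norm{F(\widetilde\w_t)-\widetilde\w_{t+1}}\le\eta e^{-\sqrt\beta}$. Since $F$ is $\eta$-Lipschitz, for small $\lambda$ we get
\[
 \norm{\w_T-\widetilde\w_T}\le T\eta^Te^{-\sqrt\beta}\le1.
\]
All margins of $\w_T$ are then at least $\sqrt\beta$, so $L(\w_T)\le e^{-\sqrt\beta}\le\epsilon_*$ and $\tau\le T$. This implies \eqref{eq:tau} for small $\lambda$, and \eqref{eq:rate} follows as in Section~\ref{sec:completion}.\qed

\subsection{Constructing backward orbits}
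\label{app:backward}

Both parts of Theorem~\ref{thm:lower} rest on the following construction. Fix $k\ge3$ linearly independent vectors $\z_1,\ldots,\z_k$ of norm at most one with pairwise negative inner products, and work in their span. Define
\begin{gather*}
 m_i(\w):=\ip{\z_i}{\w},\qquad
 \mathcal K:=\{\w:\ m_i(\w)\ge0\text{ for all }i\},\qquad
 \Pi_i\w:=\w-\frac{m_i(\w)}{\norm{\z_i}^2}\z_i,\\
 \Phi(\w):=\rho\w+\beta\sum_{i=1}^kq(m_i(\w))\z_i,\qquad
 \kappa:=\min_{i\ne j}\frac{|\ip{\z_i}{\z_j}|}{2\norm{\z_i}^2}\in(0,1/2].
\end{gather*}
In this subsection $0<\delta\le1/4$ and $\beta$ is sufficiently large. The lower bound on $\beta$ and the constants $B,B'\ge1$ below depend only on $\z_1,\ldots,\z_k$. The first lemma says that one step backward in time is close to a projection followed by division by $\rho$.

\begin{lemma}[One backward step]
\label{lem:back}
Suppose that $\beta^{1/4}\le m_i(\w)\le\beta\norm{\z_i}^2/4$, and that $m_j(\Pi_i\w)\ge\kappa\beta^{1/4}$ for all $j\ne i$. Then there is $\w^-\in\mathcal K$ with
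\[
 \Phi(\w^-)=\w,\qquad \norm{\rho\w^--\Pi_i\w}\le B\ln\beta.
\]
\end{lemma}

\begin{proof}
For $(s,(a_j)_{j\ne i})$ in the box $[0,\ln\beta]\times[0,1]^{k-1}$, put
\[
 a_i:=\frac{m_i(\w)-\rho s-\sum_{j\ne i}a_j\ip{\z_i}{\z_j}}{\norm{\z_i}^2},\qquad
 \w':=\frac1\rho\Big(\w-\sum_{j=1}^ka_j\z_j\Big).
\]
Then $m_i(\w')=s$, and $|a_i-m_i(\w)/\norm{\z_i}^2|\le(k+\ln\beta)/\norm{\z_i}^2$. For large $\beta$ and a suitable $B$, it follows that
\[
 1\le a_i\le\beta/2,\qquad \norm{\rho\w'-\Pi_i\w}\le B\ln\beta,\qquad m_j(\w')\ge\ln\beta\quad(j\ne i).
\]
Hence the continuous map
\[
 \big(s,(a_j)_{j\ne i}\big)\longmapsto\Big(\ln(\beta/a_i-1),\ \big(\beta q(m_j(\w'))\big)_{j\ne i}\Big)
\]
sends the box into itself. By Brouwer's theorem it has a fixed point. At that point $a_j=\beta q(m_j(\w'))$ for every $j$, including $j=i$. Thus $\Phi(\w')=\w$, and we take $\w^-:=\w'$.
\end{proof}

If $\w\in\mathcal K$, then $m_j(\Pi_i\w)\ge m_j(\w)+2\kappa m_i(\w)$ for $j\ne i$. So the lemma applies whenever $\beta^{1/4}\le m_i(\w)\le\beta\norm{\z_i}^2/4$. In that case we say that \emph{move $i$} is legal at $\w$. It replaces $\w$ by a preimage $\w^-\in\mathcal K$ that satisfies
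\begin{equation}
 \rho\,m_j(\w^-)\ge m_j(\w)+\kappa m_i(\w)\quad(j\ne i),\qquad
 \rho\norm{\w^-}\le\norm{\Pi_i\w}+B\ln\beta.
 \label{eq:move}
\end{equation}
By nesting moves, we can avoid one index for order $(\ln\beta)^{k-2}$ steps. During that time its margin is multiplied by at least $1/\rho$ per step.

\begin{lemma}[Backward orbits of growing norm]
\label{lem:climb}
Suppose $\delta\ge B'(\ln\beta)^{-(k-2)}$. Let $R\le\beta$ be such that $m_i(\w)\le\beta\norm{\z_i}^2/4$ for all $i$ and all $\w\in\mathcal K$ with $\norm{\w}<R$. Let $\w^{(0)}\in\mathcal K$ satisfy $\norm{\w^{(0)}}<R$ and $\max_im_i(\w^{(0)})\ge\beta^{1/2}$. Then there are $T\le B'(\ln\beta)^{k-1}$ and $\w^{(1)},\ldots,\w^{(T)}\in\mathcal K$ with $\Phi(\w^{(t)})=\w^{(t-1)}$ such that
\[
 \beta^{1/4}\le\norm{\w^{(t)}}<R\quad(0\le t<T),\qquad R\le\norm{\w^{(T)}}\le(R+B\ln\beta)/\rho.
\]
\end{lemma}

\begin{proof}
We apply a prescribed sequence of moves and halt as soon as the norm reaches $R$. Before the halt, move $i$ is legal whenever $m_i\ge\beta^{1/4}$. Call a word in the letters $1,\ldots,k$ \emph{playable} from a point if all of its moves up to the halt are legal.

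\emph{The nested words.} For $j\ge1$ and $l\ge0$, let $\mathsf A(j,l)$ be the one-letter word $(j)$ if $j=1$ or $l=0$. Otherwise let it be the concatenation
\[
 \mathsf A(j,l):=(j)\ \mathsf A(j-1,l-1)\ \mathsf A(j,l-1).
\]
This word starts with $j$ and uses no larger letter. By induction and Pascal's rule, its length $N(j,l)$ satisfies
\[
 \binom l{j-1}\le N(j,l)\le(2l+1)^{j-1}.
\]

We claim that $\mathsf A(j,l)$ is playable from every $\w\in\mathcal K$ with $X:=m_j(\w)\ge\beta^{1/4}\kappa^{-2l}$. This is clear for one-letter words, and otherwise we use induction on $l$. After move $j$, \eqref{eq:move} gives $m_{j-1}\ge\kappa X$, so $\mathsf A(j-1,l-1)$ is playable. Its first move makes $m_j\ge\kappa^2X$, and its other moves do not decrease $m_j$. Hence $\mathsf A(j,l-1)$ is playable afterwards, which proves the claim.

\emph{Rounds.} Relabel the vectors so that $m_k(\w^{(0)})\ge\beta^{1/2}$. Set $l:=\lfloor\ln\beta/(8\ln(1/\kappa))\rfloor-1$, so that $\beta^{1/4}\kappa^{-2(l+1)}\le\beta^{1/2}$. A \emph{round} is the word $(k)\,\mathsf A(k-1,l)$. It is a prefix of $\mathsf A(k,l+1)$, so it is playable whenever $X:=m_k\ge\beta^{1/2}$ at its start.

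After the first two moves of a round, $m_k\ge\kappa^2X/\rho$. Each later move multiplies $m_k$ by at least $1/\rho$. A completed round therefore ends with
\[
 m_k\ge\kappa^2e^{\delta N(k-1,l)}X\ge2X.
\]
The last inequality holds if $B'$ is large enough, because $N(k-1,l)\ge\binom l{k-2}$ has order $(\ln\beta)^{k-2}$.

We repeat rounds. Before the halt $m_k<R\le\beta$, so the halt occurs within $\log_2\beta$ rounds. Each round has at most $1+(2l+1)^{k-2}$ moves, which bounds $T$. Every point before the last admits a legal move, and so has norm at least $\beta^{1/4}$. The bound on $\norm{\w^{(T)}}$ follows from \eqref{eq:move}.
\end{proof}

In both applications, $n$ and the margin $\gamma$ are fixed, $\beta=\delta/(n\lambda)$, and $\delta\ge2^{k-2}B'\Lambda^{-(k-2)}$. For small $\lambda$ this gives $\beta\ge\lambda^{-9/10}$, so the condition on $\delta$ in Lemma~\ref{lem:climb} holds. Moreover, $L_\lambda(\w_\lambda)\le L_\lambda(\Lambda\wstar/\gamma)$ gives $\norm{\w_\lambda}^2\le2+\Lambda^2/\gamma^2$. Hence, for small $\lambda$,
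\begin{equation}
 \norm{\w}\ge\beta^{1/4}-1\quad\Longrightarrow\quad\norm{\w-\w_\lambda}>\lambda^{-1/5}.
 \label{eq:far}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

By Lemma~\ref{lem:capacity}, the signed examples are linearly independent and $n\le\lfloor\gamma^{-2}\rfloor$. Thus $p=n-2$. We apply Appendix~\ref{app:backward} with $k=n$, so that $\Phi=F$ on the span of the data. By linear independence, there is $c_0\in(0,1]$ such that $\max_im_i(\w)\ge c_0\norm{\w}$ on $\mathcal K$. Set
\[
 c_1:=c_0^2/4,\qquad C_1:=2^{n-2}B',\qquad R:=\beta\min_i\norm{\z_i}^2/8.
\]
Every $\w$ of norm at most $2R$ satisfies $m_i(\w)\le\beta\norm{\z_i}^2/4$ for all $i$.

Take any $\w\in\mathcal K$ with $R\le\norm{\w}\le2R$, and let $i$ be the index of its largest margin. Move $i$ is legal, and $\norm{\Pi_i\w}\le(1-c_0^2/2)\norm{\w}$. Since $\delta\le c_0^2/4$, \eqref{eq:move} gives, for large $\beta$,
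\[
 \norm{\w^-}\le\norm{\w},\qquad \max_jm_j(\w^-)\ge\kappa c_0R\ge\beta^{1/2}.
\]
If $\norm{\w^-}<R$, then Lemma~\ref{lem:climb} continues the backward orbit to a point of $\mathcal K$ with norm in $[R,2R]$. Otherwise $\w^-$ is already such a point.

Repeating this procedure produces an infinite sequence $(\w^{(s)})_{s\ge0}$ with $F(\w^{(s+1)})=\w^{(s)}$. It lies in the compact set $\mathcal A:=\{\w:\beta^{1/4}\le\norm{\w}\le2R\}$. Let $\w_0$ be the limit of a convergent subsequence $\w^{(s_j)}$. For each $t$, continuity gives
\[
 F^t(\w_0)=\lim_{j\to\infty}\w^{(s_j-t)}\in\mathcal A.
\]
The conclusion follows from \eqref{eq:far}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}
\label{app:cycle}

All labels are $+1$, and the examples form three groups. The $d$ \emph{main} examples support a long trajectory along which the norm falls from order $\beta$ to order $\beta^{3/4}$. Four \emph{reset} examples return the trajectory to its starting point. The $d$ \emph{damping} examples cancel the Jacobian during the reset.

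Fix a small $\alpha>0$ depending only on $d$, put $c_2:=\alpha$, and then take $\lambda$ small in terms of $d$ and $\alpha$. The constants in $O(\cdot)$ depend only on $d$. Let $\mb e_1,\ldots,\mb e_d$ be the standard basis, write $[a,b]:=(a\mb e_1+b\mb e_d)/10$, and set
\[
 \mb P_0:=\mb0,\qquad \mb P_1:=[-6,3],\qquad \mb P_2:=[3,6],\qquad \mb P_3:=[0,7].
\]
Note that $\mb P_1\perp\mb P_2$. The reset will pass through points $\mb W_j=\beta(\mb P_j+O(\alpha))$ for $j=0,1,2,3$.

\paragraph{Main examples.}
Let $\mb s_1=\mb e_1,\mb s_2,\ldots,\mb s_d$ be the unit vertices of a centered regular simplex in $\mb e_d^\perp$. Put $\z_i:=\alpha(\mb s_i+\alpha^2\mb e_d)$ for $i\le d$. These vectors are linearly independent and have pairwise negative inner products. We apply Appendix~\ref{app:backward} to them with $k=d$, and set $C_2:=2^{d-2}B'$.

For $\w\in\mathcal K$, the margins $m_i(\w)$ are nonnegative and sum to $d\alpha^3\ip{\mb e_d}{\w}$. Hence $|\ip{\mb s_i}{\w}|\le d\alpha^2\ip{\mb e_d}{\w}$ for all $i$, and
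\begin{equation}
 m_i(\w)\le d\alpha^3\norm{\w},\qquad \w/\norm{\w}=\mb e_d+O(\alpha^2)\qquad(\w\in\mathcal K\setminus\{\mb0\}).
 \label{eq:narrow}
\end{equation}
If $\alpha\le1/(4d)$, the first bound shows that $R:=7\beta/10$ is allowed in Lemma~\ref{lem:climb}.

Let $\mb W_0:=\beta^{3/4}(\mb e_1+\mb e_d)$. Then
\[
 m_1(\mb W_0)=\alpha(1+\alpha^2)\beta^{3/4},\qquad
 \Pi_1\mb W_0=\beta^{3/4}\frac{1-\alpha^2}{1+\alpha^4}(\mb e_d-\alpha^2\mb e_1).
\]
Since $\ip{\mb s_j}{\mb e_1}<0$ for $j\ne1$, we have $m_j(\Pi_1\mb W_0)\ge\alpha^3\beta^{3/4}/2$ for these $j$. Lemma~\ref{lem:back} gives $\w^{(0)}\in\mathcal K$ with $\Phi(\w^{(0)})=\mb W_0$, $\norm{\w^{(0)}}<R$, and $m_2(\w^{(0)})\ge\beta^{1/2}$. Lemma~\ref{lem:climb} extends it to $\w^{(1)},\ldots,\w^{(T)}$. Put $\mb W_3:=\w^{(T)}$. By \eqref{eq:narrow} and $\delta\le\alpha$, we have $\mb W_3=\beta(\mb P_3+O(\alpha))$.

\paragraph{Damping examples.}
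Let $\mb f_d:=\mb P_1/\norm{\mb P_1}$. Since $\mb P_2\in\mb P_1^\perp$, there is an orthonormal basis $\mb f_1,\ldots,\mb f_{d-1}$ of $\mb P_1^\perp$ with $\ip{\mb f_j}{\mb P_2}=\norm{\mb P_2}/\sqrt{d-1}$ for every $j<d$. Because $\mb e_d=\frac23(\mb P_1+2\mb P_2)$, all $d$ numbers $\ip{\mb f_j}{\mb e_d}$ are positive and depend only on $d$. The damping examples are $\mb u_j:=\alpha\mb f_j$ for $j\le d$.

Choose $m_*>0$ with $\beta\alpha^2\ell''(m_*)=\rho$. It exists for large $\beta$, and $m_*\le\ln\beta$ by \eqref{eq:tails}. Define
\[
 \mb W_1:=\beta\mb P_1+\frac{m_*}\alpha\sum_{j<d}\mb f_j,\qquad
 \mb W_2:=\beta\mb P_2+\frac{m_*}\alpha\mb f_d.
\]
At $\mb W_1$ the examples $\mb u_1,\ldots,\mb u_{d-1}$ have margin exactly $m_*$, and at $\mb W_2$ the example $\mb u_d$ does. Every other damping margin at these two points is a positive constant times $\beta$.

\paragraph{Reset examples.}
Let $\Psi(\w):=\Phi(\w)+\beta\sum_jq(\ip{\mb u_j}{\w})\mb u_j$. The examples defined so far have norm $O(\alpha)$, and $\delta\le\alpha$. Therefore
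\[
 \mb h_j:=\frac{\mb W_{j+1}-\Psi(\mb W_j)}\beta=\mb P_{j+1}-\mb P_j+O(\alpha)\qquad(j=0,1,2).
\]
The reset examples are
\[
 \mb b_1:=\mb h_2,\qquad \mb b_2:=\mb h_0-\mb h_2,\qquad \mb b_3:=\mb h_1,\qquad
 \mb b_4:=\frac{2\mb W_3}\beta-\sum_{i\le d}(\z_i+\mb u_i)-\sum_{j\le3}\mb b_j.
\]
The table gives each of them up to an error $O(\alpha)$. It also gives $100$ times the inner product of that leading term with the approximate directions of $\mb W_0$, $\mb W_1$, $\mb W_2$, and $\mathcal K$.
\[
\begin{array}{lrrrr}
\toprule
 &\mb W_0:[1,1]&\mb W_1:[-2,1]&\mb W_2:[1,2]&\mathcal K:[0,1]\\
\midrule
\mb b_1\approx[-3,1]&-2&7&-1&1\\
\mb b_2\approx[-3,2]&-1&8&1&2\\
\mb b_3\approx[9,3]&12&-15&15&3\\
\mb b_4\approx[-3,8]&5&14&13&8\\
\bottomrule
\end{array}
\]
For small $\alpha$, the true margins have the signs shown, and their absolute values are at least a constant times the norm of the point. All $2d+4$ examples have norm below one and last coordinate at least $\alpha^3$. So Assumption~\ref{ass:data} holds with $\wstar=\mb e_d$ and $\gamma_d:=\alpha^3$.

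\paragraph{An approximate cycle.}
Let $F$ be the GD map of the full dataset. Put $\omega:=\exp(-\beta^{1/5})$, $N:=T+4$, and
\[
 (\mb c_0,\ldots,\mb c_N):=(\w^{(T)},\ldots,\w^{(0)},\mb W_0,\mb W_1,\mb W_2,\mb W_3),
\]
so that $\mb c_N=\mb c_0$. Since $q(0)=1/2$, the choice of $\mb b_4$ gives $F(\mb0)=\mb c_0$ exactly. We claim that
\begin{equation}
 \norm{F(\mb c_t)-\mb c_{t+1}}\le\omega\quad(0\le t<N),\qquad \norm{DF(\mb W_2)\,DF(\mb W_1)}\le\omega.
 \label{eq:pseudo}
\end{equation}

At each $\w^{(t)}$, every damping and reset margin is at least a positive constant times $\norm{\w^{(t)}}\ge\beta^{1/4}$, by \eqref{eq:narrow}. So \eqref{eq:tails} gives $F(\w^{(t)})=\Phi(\w^{(t)})+o(\omega)$. At $\mb W_0$, $\mb W_1$, and $\mb W_2$, the reset examples with negative margin sum to $\mb b_1+\mb b_2=\mb h_0$, $\mb b_3=\mb h_1$, and $\mb b_1=\mb h_2$, respectively. Hence
\[
 F(\mb W_j)=\Psi(\mb W_j)+\beta\mb h_j+o(\omega)=\mb W_{j+1}+o(\omega)\qquad(j=0,1,2).
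\]
This proves the first part of \eqref{eq:pseudo}.

Since $\ip{\mb s_i}{\mb e_1}\in\{1,-1/(d-1)\}$, the main margins at $\mb W_1$ and $\mb W_2$ have absolute value at least a constant times $\beta$. The same holds for the reset margins. Thus only the examples with margin $m_*$ contribute more than $o(\omega)$ to the Jacobian \eqref{eq:F}, and
\[
 DF(\mb W_1)=\rho\,\mb f_d\mb f_d^\top+o(\omega),\qquad
 DF(\mb W_2)=\rho\,(I-\mb f_d\mb f_d^\top)+o(\omega).
\]
The leading terms have product zero, which proves the second part of \eqref{eq:pseudo}.

\paragraph{An exact attracting cycle.}
Let $\mathcal B$ be the closed ball of radius $\sqrt\omega$ around $\mb c_0$. Since $F$ is $\eta$-Lipschitz, \eqref{eq:pseudo} and induction give
\begin{equation}
 \norm{F^t(\w)-\mb c_t}\le(2\eta)^t\max\{\norm{\w-\mb c_0},\omega\}\qquad(\w\in\mathcal B,\ 0\le t\le N).
 \label{eq:shadow}
\end{equation}
For $\w\in\mathcal B$, the chain rule writes $D(F^N)(\w)$ as a product of $N$ Jacobians, each of norm at most $\eta$. The last two are evaluated within distance $(2\eta)^N\sqrt\omega$ of $\mb W_1$ and $\mb W_2$. Since $DF$ is $\eta$-Lipschitz,
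\[
 \norm{D(F^N)(\w)}\le\eta^{N-2}\big(\omega+2\eta^2(2\eta)^N\sqrt\omega\big)\le3(2\eta)^{2N}\sqrt\omega.
\]
Here $\eta=(2d+4)\beta$ and $N\le B'(\ln\beta)^{d-1}+4$, so $(2\eta)^{2N}\sqrt\omega\to0$ as $\beta\to\infty$. For small $\lambda$ we therefore have
\begin{equation}
 \max_{\w\in\mathcal B}\norm{D(F^N)(\w)}<\frac12,\qquad
 \norm{F^N(\mb c_0)-\mb c_0}<\frac{\sqrt\omega}2,\qquad
 F(\mb0)\in\operatorname{int}\mathcal B.
 \label{eq:strict}
\end{equation}
Thus $F^N$ is a contraction of $\mathcal B$ into itself. Its fixed point generates an attracting cycle, and GD from zero converges to that cycle. By \eqref{eq:shadow}, every point of the cycle is within distance one of some $\mb c_t$, and $\norm{\mb c_t}\ge\beta^{1/4}$. The distance bound follows from \eqref{eq:far}.

Finally, hold $\mathcal B$ and $N$ fixed. The inequalities in \eqref{eq:strict} and \eqref{eq:far} are strict, and $F$, $DF$, $\w_\lambda$, and the fixed point of $F^N$ depend continuously on the examples, $\eta$, and $\lambda$. So the conclusion persists under small perturbations of these quantities and of $\w_0$.\qed

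\subsection{Proof of Corollary~\ref{cor}}
\label{app:cor}

Every dataset in the class has $r\le\min\{n,d\}$, and hence $p\le k-2$. For small $\lambda$, Theorem~\ref{thm:main} gives
\[
 \eta^*(\lambda)\ge\frac{(\theta/5)^k}{128\,n\lambda\Lambda^{k-2}}.
\]
For the upper bound, let $\mb s_1,\ldots,\mb s_k$ be the unit vertices of a centered regular simplex in $\mb e_d^\perp$, and put $\z_i:=\gamma\mb e_d+\sqrt{1-\gamma^2}\,\mb s_i$. This dataset belongs to the class. Since $k<\gamma^{-2}$, we have $\ip{\z_i}{\z_j}=(k\gamma^2-1)/(k-1)<0$ for $i\ne j$. Theorem~\ref{thm:lower}(i) then gives $\eta^*(\lambda)\le C_1/(\lambda\Lambda^{k-2})$ for small $\lambda$.\qed

\end{document}
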